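# Beyond the Greedy Bot: The Approximability of Non-Submodular Social Reconnaissance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Users of Online Social Networks accept a friend request more readily when they share friends with its sender. This makes the benefit collected by a *socialbot* non-submodular. Under an acceptance model fitted to observational data, Smith, Kuhnle & Thai gave a ratio of $1-1/e^{1/\delta}\approx0.165$ for the greedy bot, where $1/\delta$ is the acceptance probability with *no* mutual friends. We improve this ratio whenever the bot can see its mutual friends, as it can when friendship is reciprocal. A polynomial-time bot obtains $0.2$ on every such network. On networks of bounded degree, $1/\delta$ can be replaced by the acceptance probability with *one* mutual friend, giving a ratio of about $0.287$. We prove that this last ratio is optimal unless $NP\subseteq BPP$, and that $0.165$ cannot be improved if mutual friends are hidden.

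**CCS CONCEPTS**

• **Networks** → **Online social networks**; • **Theory of computation** → **Approximation algorithms analysis**

**KEYWORDS**

social networks; privacy; adaptive algorithms; hardness of approximation

## 1 INTRODUCTION

Much of the personal data on Online Social Networks (OSNs) is visible only to its owner's friends. How much protection does this give against an automated account that sends friend requests? Boshmaf *et al.* found that many users accept such requests, and that the acceptance rate rises with the number of mutual friends [4]. Li *et al.* fitted a curve to these data [15]. In this model, known as the ETC model, a user with $m$ mutual friends accepts with probability

$$\alpha_m=\min\{1,\ 0.18014571+0.22805837\ln(m+1)\}. \tag{1}$$

We write $\rho=\alpha_0\approx0.18015$ and $a=\alpha_1\approx0.33822$. Note that $\alpha_m=1$ for $m\ge36$.

Smith, Kuhnle & Thai analyzed the adaptive greedy bot under this model [16]. Their main theorem gives a ratio of $1-1/e^{1/\delta}$ for a curvature bound $\delta$. Here $\delta=1/\rho$, so the ratio is $1-e^{-\rho}\approx0.165$. To our knowledge, no better ratio has been shown since.

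A sharper analysis of the greedy bot could add little. Suppose that a single user carries all of the benefit and has many neighbors. The greedy bot asks this user at once and succeeds with probability $\rho$, while a bot that first asks the neighbors succeeds almost surely. Thus no guarantee for the greedy bot can exceed $\rho$, even at bounded degree.

A better bot must look ahead, which raises two difficulties. First, the optimal policy may exploit a large dense subgraph that is hard to find. We show that its run can be covered by small blocks, each of which can be imitated separately. Second, a rejection is final. We address this with *offers*, which are randomized requests whose rejections the bot deliberately ignores.

Our contributions are the following:

- We give a bot with ratio $0.2$ on all networks with visible mutual friends, and ratio $1-e^{-a}-\epsilon\approx0.287$ on those of bounded degree (Theorem 3.7). It sends at most $k$ requests and never asks a user twice.
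- We show that $1-e^{-a}$ cannot be improved in polynomial time unless $NP\subseteq BPP$, even for coverage benefits (Theorem 3.8). This determines the optimal ratio at bounded degree.
- We show that visibility is necessary. Without it, the same reduction rules out any improvement on $1-e^{-\rho}$.

**Related Work.** *Reconnaissance Attacks.* Our problem comes from [15, 16]. Li *et al.* later studied "cautious" users who follow a deterministic threshold rule [14]. Active friending also exploits mutual friends, but aims at a single target [17].

*Non-Submodular Optimization.* Golovin & Krause proved the ratio $1-1/e$ for adaptive submodular objectives [10]. Fujii & Sakaue extended it to $1-e^{-\gamma}$, where $\gamma$ is the adaptive submodularity ratio [9]. These results concern the greedy policy, so the example above limits what they can give for our problem.

*Stochastic Submodular Maximization.* Our outer loop follows the continuous greedy method [2, 5]. Optimizing greedily over small adaptive blocks is an idea of Badanidiyuru *et al.*, who applied it to adaptive seeding [3]. Comparison with a simulated run of the optimal policy is familiar from adaptivity gaps [11], and offers resemble the attenuation in Alaei's magician's problem [1].

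**Organization.** Section 2 presents the model and the bot. Section 3 derives the two ratios, and Section 3.1 proves the hardness results. Section 4 discusses what remains open.

## 2 PROBLEM FORMULATION & ALGORITHM

The bot knows the probability of each potential friendship. When a user accepts its request, it sees that user's friend list. If friendship is reciprocal, as on the network where (1) was measured, these lists tell the bot how many friends it shares with every other user. The same holds in a directed network of known topology. In these cases we say that mutual friends are *visible*.

The formulation in [16] also admits directed networks in which the relevant edges stay unobserved, so that (1) is evaluated at the expected number of mutual friends. We call this the *hidden* case and return to it in Section 3.1.

### 2.1 Formal Definitions

Let $G=(V,E)$ be the digraph of potential friendships, with $n=|V|$. Its *degree* is the largest number of potential neighbors of a user. Each user $v$ has a list $L_v$, which contains $u$ with probability $p(v,u)$, independently over $(v,u)\in E$.

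Let $\psi$ be the bot's history and $A$ its current set of friends. A user $u\notin A$ who is listed by $m$ members of $A$ has $\alpha(u\mid\psi)=\alpha_m$. This user accepts a request iff $Y_u\le\alpha(u\mid\psi)$, where the thresholds $Y_u$ are independent and uniform on $[0,1]$. Acceptance reveals $L_u$. We call $u$ a *stranger* if $m=0$ and a *friend-of-friend* otherwise.

Befriending $v$ yields the set $\langle v\rangle=\{v\}\cup\{(v,u):u\in L_v\}$, and we write $\langle A\rangle=\bigcup_{v\in A}\langle v\rangle$. The benefit is $f(\langle A\rangle)$, where $f$ is a monotone submodular function on $V\cup E$, given by a value oracle, with $f(\emptyset)=0$. Write $f(X\mid X')=f(X\cup X')-f(X')$. We require that an edge into a friend adds nothing: $f(\{(v,u)\}\mid\{u\})=0$.

The objective of [16] has this form. Each friend $v$ contributes $B_f(v)-B_{fof}(v)+\sum_uB_e(v,u)\ge0$, and each $u$ who is a friend or is listed by one contributes a further $B_{fof}(u)$. (As monotonicity requires, a user who rejects the bot still counts as a friend-of-friend.)

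The model covers reciprocal friendship. When $v$ accepts, the entries of $L_v$ for existing friends affect nothing, and the remaining entries have not yet been observed. For a known topology, the lists are deterministic and $f$ can be taken to depend on the friends alone.

**Problem 1 (MINE with visible mutual friends).** *Given $(G,p,f,k)$, find a policy that sends requests to at most $k$ users, once each, and maximizes the expected benefit.*

Let $\mathrm{OPT}$ be the optimal value. We normalize $f(V\cup E)=f(V)=1$, so that $\mathrm{OPT}\ge\rho/n$. Throughout, $\epsilon\le0.05$ is a small constant, and $O(\epsilon)$ hides only absolute constants.

### 2.2 Needed Properties for the Look-Ahead Solution

**Definition 1 (Offer).** *An offer of strength $y$ to a user $u\notin A$ sends a request with probability $y$ and makes $u$ a friend with probability $y\,\alpha(u\mid\psi)$. The history records whether the offer succeeded, but not whether a request was sent.*

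Each user has a *reserve* $s$, initially $1$. An offer is *legal* if $y\le s$. If it fails at acceptance probability $\alpha$, the reserve becomes

$$s'=\frac{s-y}{1-y\alpha}. \tag{2}$$

**Lemma 2.1.** *Any adaptive sequence of legal offers can be carried out with at most one request per user.*

*Proof.* Draw $U_u$ uniformly from $[0,1]$ for each user. We maintain that, given the history, $(U_u,Y_u)$ is uniform on a region of some area $\Pi$ that includes an unused strip $[1-s\Pi,1]\times[0,1]$. For an offer, take the first subinterval $I$ of length $y\Pi$ from the unused interval, and send the request iff $U_u\in I$. This has probability $y$. The offer succeeds on the rectangle $I\times[0,\alpha]$, which has probability $y\alpha$. Failure removes this rectangle, leaving area $(1-y\alpha)\Pi$ and unused length $(s-y)\Pi$, in agreement with (2). The intervals are disjoint, so $u$ is asked at most once. □

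The bot works in $T=\lceil1000n/\epsilon\rceil$ rounds. In each round it makes weak *opening* offers until one succeeds, and then follows a plan.

**Definition 2 (Plan).** *A plan for $v$ is an adaptive, possibly randomized procedure that runs after $v$ becomes a friend. It makes follow-up offers of a fixed strength $j$, at most one per user. Each goes to a user who was a stranger at the start of the round and is now a friend-of-friend.*

Let $\mathrm{gain}(v,P)$ be the expected benefit added by $v$ and the plan $P$ together. Let $\mathrm{size}(v,P)$ be the expected number of follow-ups. For *rates* $z_{v,P}\ge0$, put $z_v=\sum_Pz_{v,P}$ and

$$\mathrm{value}(z)=\sum_{v,P}z_{v,P}\,\alpha(v\mid\psi)\,\mathrm{gain}(v,P),$$

$$\mathrm{cost}(z)=\sum_{v,P}z_{v,P}\big[1+\alpha(v\mid\psi)\,j\,\mathrm{size}(v,P)\big].$$

Each $z_v$ is limited by a cap $r_v$. We use two settings.

| Setting | $j$ | Cap $r_v$ | Follow-ups allowed |
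|---|---|---|---|
| Degree at most $\Delta$ | $0.21$ | $0.8$ for strangers, $1$ otherwise | within distance $D=\lceil2/\epsilon\rceil$ of $v$ |
| General | $0.15$ | $r=0.95$ | a set of at most $K=\lceil\epsilon^{-2}\rceil$ users chosen from $L_v$ |

In both settings, a plan makes at most a constant number $L$ of follow-ups.

---

**Algorithm 1** Look-Ahead MINE

**Input:** Problem instance $(G,p,f,k)$
**Output:** A set of friends $A$

1. **for** $t=1\dots T$ **do**
2. &emsp;Find $z$ maximizing $\mathrm{value}(z)$ subject to $\mathrm{cost}(z)\le(1-\epsilon)k$ and $z_v\le r_v$ for all $v\notin A$
3. &emsp;**for** $v\notin A$ **do**
4. &emsp;&emsp;Make an opening offer of strength $z_v/T$ to $v$
5. &emsp;&emsp;**if** it succeeds **then** draw $P$ with probability $z_{v,P}/z_v$, run it, and end the round
6. **return** $A$, halting early once $k$ requests have been sent

---

We analyze the bot without the early halt, and account for the halt in Lemma 2.3.

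**Lemma 2.2.** *Every offer made by Algorithm 1 is legal.*

*Proof.* A user receives at most one opening offer per round. A user also receives at most one follow-up in total, since its recipient is never again a stranger.

Let $0<\beta\le\alpha$. If $(1-\beta s)/(1-\beta y)\le1$, then $y\le s$, and (2) gives

$$1-\beta s'\le\frac{1-\beta s}{1-\beta y}.$$

In the general setting take $\beta=\rho$. Legality follows by induction from

$$(1-\rho)(1-0.95\rho/T)^{-T}(1-0.15\rho)^{-1}<0.99995.$$

At bounded degree take $\beta=a$. This handles all offers except opening offers to strangers. For those, $y\le0.8/T$ and $0.8(1-\rho s)\le1-as$, so

$$1-as'=1-as+\frac{ay(1-\rho s)}{1-\rho y}\le\frac{1-as}{1-a/T}.$$

They can therefore be counted as offers of strength $1/T$ with $\alpha\ge a$. Legality follows from $(1-a)(1-a/T)^{-T}(1-0.21a)^{-1}<0.9992$. □

**Lemma 2.3.** *If $k\ge10(L+3)/\epsilon^3$, the early halt loses at most $\epsilon\,\mathrm{OPT}$ in expectation.*

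*Proof.* Let $Q$ count the requests sent without halting. Given the history, $Q$ is a sum of independent indicators with mean $\bar Q=|A|+\sum_{u\notin A}(1-s_u)$. By (2), an offer of strength $y$ raises $\bar Q$ by $y$ in expectation, and by at most $y$ if it fails. A round thus raises $\bar Q$ by an amount in $[0,L+2]$ with conditional mean at most $(1-\epsilon)k/T$.

Adding the variances from these two sources gives $Q\le(1-\epsilon)k+M$ with $\mathbb E[M^2]\le(L+3)k$. Hence $\Pr[Q>ik]\le(L+3)/(i^2\epsilon^2k)$ for all $i\ge1$.

Next, any $k$ consecutive requests add at most $\mathrm{OPT}/\rho$ in expectation, whatever preceded them. Indeed, a fresh policy can simulate them, asking each user who accepts in the simulation and sampling a list privately if that user refuses. By submodularity it collects at least a $\rho$ fraction of each expected marginal gain.

The loss is therefore at most $(\mathrm{OPT}/\rho)\sum_{i\ge1}\Pr[Q>ik]\le\epsilon\,\mathrm{OPT}$. □

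For smaller $k$, we use sparse sampling instead [12]: evaluate the depth-$k$ decision tree recursively, estimating each expectation from polynomially many samples. Since $k$ is constant and $\mathrm{OPT}\ge\rho/n$, this obtains $(1-\epsilon)\mathrm{OPT}$ in polynomial time. We assume from now on that $k$ is large.

Call $v$ *saturated* in a round if line 2 sets $z_v=r_v$.

**Lemma 2.4.** *A round can be implemented in polynomial time so that the following holds, except with exponentially small probability. If some rates have value $W$, have cost at most $(1+O(\epsilon))k$, and respect the caps of the saturated users, then the expected gain of the round is at least*

$$\big[(1-O(\epsilon))W-\epsilon\,\mathrm{OPT}\big]/T.$$

*Proof.* At bounded degree each user has a constant number of deterministic plans, each with a constant number of outcomes. Line 2 is then an explicit linear program.

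In the general setting, fix a small inverse polynomial $\xi$. For each $v$ and each $\lambda\in\{0,\xi,2\xi,\dots,1\}$, let $P_\lambda$ choose the set $S\subseteq L_v$ that maximizes the expected gain minus $\lambda|S|$, to within $\xi$. This can be done by enumeration and sampling, and $P_1$ may choose $S=\emptyset$.

Consider any allowed plan $P$. If its size is at least that of $P_0$, replace it by $P_0$. Otherwise some mixture of adjacent plans $P_\lambda,P_{\lambda+\xi}$ has the same size as $P$. Both are optimal at price $\lambda$ to within $O(K\xi)$, so the replacement loses $O(K\xi)$ in gain. We thus solve line 2 over the plans $P_\lambda$, using sampled coefficients with costs rounded up. Since $\sum_vz_v=O(k)$, a small enough $\xi$ keeps the total errors below $\epsilon\,\mathrm{OPT}$ in value and $\epsilon k$ in cost.

In either setting, an optimum of a linear program remains optimal when its slack constraints are deleted. We may therefore compare it with the given rates scaled by $1-O(\epsilon)$. Finally, line 4 reaches each user with probability at least $1-n/T\ge1-\epsilon$. □

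## 3 APPROXIMATION RATIO

By Lemma 2.4, it is enough to exhibit good rates in every round. We build them from a run of the optimal policy that is used only in the analysis.

**Definition 3 (Virtual Run).** *Run an optimal deterministic policy on the true lists, with independent new thresholds. Let $u_1,\dots,u_k$ be the users it asks, $O$ the set of those who accept, and $O_{<l}$ those who accept before request $l$. The parents of $u_l$ are the members of $O_{<l}$ who list $u_l$, and $m_l$ is their number. Put*

$$w_l=f\big(\langle u_l\rangle\mid\langle A\rangle\cup\langle O_{<l}\rangle\big)$$

*if $u_l$ accepts, and $w_l=0$ otherwise.*

Let $w_l^0\ge w_l$ be the same quantity with $A=\emptyset$. Telescoping gives

$$\sum_lw_l\ge f(\langle O\rangle)-f(\langle A\rangle),\qquad\mathbb E\sum_lw^0_l=\mathrm{OPT}. \tag{3}$$

Until Theorem 3.7, we fix a round and condition on its history $\psi$. The lists of $A$ are then fixed, and all other lists have their prior distribution. Note that $w_l=0$ if $u_l\in A$, and that a stranger has no parent in $A$.

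**Definition 4 (Block Scheme).** *For each request $l$ with $u_l\notin A$, a block scheme specifies a weight $\nu_l\ge0$ and joining probabilities $h_l(B)$. Both are determined by the virtual run before that request. If $u_l$ accepts, it joins each earlier block $B$ with probability $h_l(B)$, using a fresh coin. It also founds a new block $\{u_l\}$ of weight $\nu_l$.*

*Let $N=N(B)$ count the parents of $u_l$ in $B$. We require $h_l(B)=0$ unless $u_l$ is a stranger and $N\ge1$, and we require $h_l(B)\le j\alpha_N/\alpha_{m_l}$.*

The founder of a block has *depth* $0$. A user who joins has depth one more than its shallowest parent in the block. Given the virtual run, let $\mu_l$ be the sum of the distributions of the earlier blocks just before request $l$, each multiplied by its weight. The *mass* and *charge* of request $l$ are

$$\gamma_l=\nu_l+\int h_l\,d\mu_l,\qquad\chi_l=\alpha_{m_l}\left[\frac{\nu_l}{\alpha(u_l\mid\psi)}+\int\frac{h_l}{\alpha_N}\,d\mu_l\right].$$

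Both are $0$ if $u_l\in A$.

**Lemma 3.1.** *A block scheme yields rates with value at least $\mathbb E\sum_l\gamma_lw_l$ and cost $\mathbb E\sum_l\chi_l$. Each $z_v$ is at most the largest value of $\alpha_{m_l}\nu_l/\alpha(v\mid\psi)$ over possible requests to $v$.*

*Proof.* Take each possible virtual history whose next request $i$ goes to some $v\notin A$. Give it a plan for $v$, with rate equal to the probability of that history times $\alpha_{m_i}\nu_i/\alpha(v\mid\psi)$. The bound on $z_v$ holds because $v$ is asked at most once.

The plan continues the virtual run, with $v$ accepting and showing its real list. It tracks the block $B$ founded by $v$. At a later request $l$, write $h=h_l(B)$ and $m=m_l$. The plan makes a follow-up to $u_l$ with probability $h\alpha_m/(j\alpha_N)$. The real friends are $A\cup B$, so $u_l$ becomes a friend with probability $h\alpha_m$. In that case it accepts in the virtual run and joins $B$. Otherwise it accepts virtually with probability $\alpha_m(1-h)/(1-h\alpha_m)$, and its list is sampled privately unless $u_l\in A$.

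This reproduces the joint distribution of the run and the block. The expected strength spent on $u_l$ is $h\alpha_m/\alpha_N$. By submodularity, the real gain is at least $\sum_{u_l\in B}w_l$. Summing over the plans proves the claim. □

**Networks of Bounded Degree.** We want mass $a$ at a charge of about $1$. Joining a block costs at most $1/a$ per unit of mass, while founding one may cost $1/\rho$. The danger is that the parents of a user crowd into the same blocks, leaving too few blocks to join. We limit this by keeping all joining probabilities at most $H=0.09$. The crowding that remains is paid for by the higher acceptance probability $\alpha_2$.

For a given $m$, let $P_0,P_1,P_2$ be the probabilities that $\mathrm{Bin}(m,H)$ is $0$, is $1$, and is at least $2$.

**Lemma 3.2.** *Suppose that all joining probabilities are at most $H$, and that each of the $m$ parents of $u_l$ lies at depth less than $d$ in blocks of $\mu_l$-measure at least $\gamma$. Let $\mathcal E_d$ be the set of blocks with some parent at depth less than $d$. Let $M_1$ and $M_2$ be the measures of its parts with $N=1$ and $N\ge2$. Then, for $0\le b_1\le b_2\le2b_1$,*

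$$H(b_1M_1+b_2M_2)\ge\gamma(b_1P_1+b_2P_2).$$

*Proof.* Let $q\in\{1,2\}$. In each block, count the parents of depth less than $d$ that are followed by fewer than $q$ later parents in that block. The count is at most $\min\{q,N\}$, and is $0$ outside $\mathcal E_d$.

Each later parent joins a block with conditional probability at most $H$. A parent that precedes $i$ other parents in the virtual run is therefore counted on measure at least $\gamma\Pr[\mathrm{Bin}(i,H)<q]$. Hence

$$H(M_1+qM_2)\ge\gamma H\sum_{i=0}^{m-1}\Pr[\mathrm{Bin}(i,H)<q]=\gamma\,\mathbb E\min\{q,\mathrm{Bin}(m,H)\}=\gamma(P_1+qP_2).$$

Add the cases $q=1$ and $q=2$ with coefficients $2b_1-b_2$ and $b_2-b_1$. □

**Lemma 3.3.** *Let $\vartheta=\min\{1,\,0.21a/(H\alpha_m)\}$ and*

$$\Psi_m=\frac a\rho-\vartheta P_1\Big(\frac a\rho-1\Big)-P_2\Big(\frac a\rho-\frac a{\alpha_2}\Big).$$

*For every $m\ge0$, we have $\alpha_m\Psi_m\le1$ and $\alpha_m\frac a\rho(1-\vartheta P_1-P_2)\le0.71$.*

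*Proof.* We have $\vartheta=1$ for $m\le13$, and $\vartheta\ge0.789$ always. Thus $\Psi_m\le1.8776P_0+xP_1+0.7854P_2$, with $x=1$ for $m\le13$ and $x=1.1853$ otherwise. For fixed $x$ this bound decreases in $m$, while $\alpha_m$ is non-decreasing. Evaluating them at the ends of each range gives the following table, in which every column has product less than $1$.

| $m$ | 0–3 | 4–6 | 7–8 | 9–11 | 12–13 | 14–15 | 16–18 | 19–23 | ≥24 |
|---|---|---|---|---|---|---|---|---|---|
| $\alpha_m\le$ | .497 | .624 | .682 | .747 | .783 | .813 | .852 | .905 | 1 |
| $\Psi_m\le$ | 1.878 | 1.593 | 1.427 | 1.335 | 1.220 | 1.225 | 1.167 | 1.093 | .998 |

For the second claim, it suffices that $\alpha_m(P_0+(1-\vartheta)P_1)\le0.376$. For $m\le13$ this is the log-concave sequence $\alpha_m0.91^m$, whose maximum is $0.3752\ldots$ at $m=4$. For $m\ge14$ it is at most $P_0+0.211P_1\le0.346$. □

**Lemma 3.4.** *At bounded degree, there are rates that respect all caps, have cost at most $(1+\epsilon)k$, and have value at least $a\,\mathbb E\sum_lw_l$.*

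*Proof.* We construct a block scheme with depths less than $D$ and the following invariant:

> For $d=1,\dots,D$, each accepting $u_l\notin A$ lies at depth less than $d$ in blocks of measure at least $ad/D$.

In particular, its mass is at least $a$.

If $u_l$ is a friend-of-friend, set $\nu_l=a$ and $h_l=0$. Since $\alpha(u_l\mid\psi)\ge a$, both the charge and the rate bound of Lemma 3.1 are at most $1$.

Now let $u_l$ be a stranger with $m$ parents. For $N\ge1$, put $\bar h=\min\{H,j\alpha_N/\alpha_m\}$. This equals $\vartheta H$ for $N=1$. It equals $H$ for $N\ge2$, because $j\alpha_2>H$. With $\mathcal E_0=\emptyset$, define

$$S_d=\int_{\mathcal E_d}\bar h\,d\mu_l,\qquad\zeta=\max_{0\le d<D}\Big(\frac{ad}D-S_d\Big)\ge0,\qquad\nu_l=\frac aD+\zeta.$$

Set $h_l=\bar h$ on $\mathcal E_1$, then on $\mathcal E_2\setminus\mathcal E_1$, and so on, until $\int h_l\,d\mu_l=a(D-1)/D-\zeta$. Scale $h_l$ down on the last layer if necessary, and set it to $0$ elsewhere. By the definition of $\zeta$, this total is reached within $\mathcal E_{D-1}$, and $\int_{\mathcal E_d}h_l\,d\mu_l\ge ad/D-\zeta$ for every $d<D$. Adding $\nu_l$ gives the invariant for $d+1$.

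To bound the charge, let $d$ attain the maximum defining $\zeta$, and put $\gamma=ad/D$. Then $\mathcal E_d$ is used in full, and $\zeta=\gamma-\vartheta HM_1-HM_2$. Apply Lemma 3.2 with

$$b_1=\vartheta(1/\rho-1/a)\in[2.04,2.60],\qquad b_2=1/\rho-1/\alpha_2\approx3.23.$$

This gives

$$\frac\zeta\rho+\int_{\mathcal E_d}\frac{h_l}{\alpha_N}\,d\mu_l\le\frac\gamma\rho-H(b_1M_1+b_2M_2)\le\frac\gamma a\Psi_m.$$

The mass joined outside $\mathcal E_d$ is at most $a-\gamma$, and has $\alpha_N\ge a$. By Lemma 3.3,

$$\chi_l\le\frac a{D\rho}+\frac\gamma a+\frac{a-\gamma}a\le1+\epsilon.$$

Finally, Lemma 3.2 with $(b_1,b_2)=(\vartheta,1)$ gives $\zeta\le a(1-\vartheta P_1-P_2)$. Hence $\alpha_m\nu_l/\rho\le0.71+\epsilon\le0.8$, and Lemma 3.1 completes the proof. □

**Arbitrary Networks.** When degrees are unbounded, a shallow block may still be large. We instead use many small plans with the same founder. Lemma 2.4 permits this for unsaturated founders. A saturated parent is handled differently: the bot is already pursuing it, so the users it lists soon cease to be strangers.

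We use the constants

$$c=0.242,\quad\eta=0.097,\quad b=0.15a,\quad\kappa=\eta(1-e^{-b})\approx0.004798,\quad\kappa'=0.014\,r\rho<\kappa.$$

The first $\bar m_l=\min\{m_l,31\}$ parents of $u_l$ are its *main* parents. For $v\notin A$, let $x_v=\Pr[v\in O]$. Let $w(v)$ equal $w_l$ if $u_l=v$, and $0$ if $v$ is never asked. Let $C_v$ be the set of accepted requests to strangers that have $v$ as a main parent.

**Lemma 3.5.** *In the general setting, each $v\notin A$ has a plan and a rate with cost at most $\eta x_v/\alpha(v\mid\psi)+\eta(j+\epsilon/\rho)\,\mathbb E|C_v|$ and value at least*

$$(1-\epsilon)\,\mathbb E\Big[(\eta-\kappa)\,w(v)+\kappa\sum_{l\in C_v}w_l\Big].$$

*Proof.* Assume $x_v>0$. Let $x_{vu}$ be the probability that $C_v$ contains a request to $u$. The event $v\in O$ is independent of $L_v$, so $x_{vu}\le x_v\,p(v,u)$. For $\tau\in[0,1]$, consider the plan that selects each stranger $u\in L_v$ for a follow-up independently with probability $\tau x_{vu}/(x_v\,p(v,u))$. Each follow-up succeeds with probability at least $b$. By monotonicity, we may assume that it is exactly $b$.

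Let $R\subseteq V\cup E$ be the set obtained, including $\langle v\rangle$, and put $F(\tau)=\mathbb Ef(R\mid\langle A\rangle)$. Differentiating one selection probability at a time gives

$$F'(\tau)=\frac b{x_v}\sum_ux_{vu}\,\mathbb Ef\big(\langle u\rangle\mid\langle A\rangle\cup(R\setminus\langle u\rangle)\cup\{(v,u)\}\big).$$

Take a virtual run independent of $R$. Whether $u$ appears in $C_v$ is independent of its own list, and $l\in C_v$ implies $(v,u_l)\in\langle O_{<l}\rangle$. By submodularity,

$$F'(\tau)\ge\frac b{x_v}\,\mathbb E\sum_{l\in C_v}f\big(\langle u_l\rangle\mid\langle A\rangle\cup R\cup\langle O_{<l}\rangle\big).$$

Conditioning on $R$ can only lower each $w_l$, and by telescoping it lowers their sum by at most $f(R\mid\langle A\rangle)$. Also, $C_v$ is empty unless $v\in O$. Hence $F'\ge b(W-F)$, where $W=\mathbb E[\sum_{l\in C_v}w_l]/x_v$. It follows that

$$F(\tau)\ge e^{-b\tau}F(0)+(1-e^{-b\tau})W\ge\tau\big[e^{-b}F(0)+(1-e^{-b})W\big].$$

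Moreover, $F(0)\ge\mathbb E[w(v)]/x_v$. Choose $\tau=1/(1+\epsilon\,\mathbb E|C_v|/x_v)$ and the rate $\eta x_v/(\tau\,\alpha(v\mid\psi))$. This gives the stated cost, and the stated value without the factor $1-\epsilon$.

The plan selects at most $1/\epsilon$ users in expectation. To make it allowed, cancel all follow-ups if it selects more than $K$. Write the gain as a sum of marginal gains in a fixed order, starting with $v$. Condition on a successful follow-up to $u$ and on all lists other than $L_v$. Fewer than $K$ other users are selected with probability at least $1-\epsilon$. This event and the marginal gain of $u$ are both decreasing in the remaining independent indicators of edges, selections and successes. By Harris's inequality, a $1-\epsilon$ fraction of the expected gain survives. □

Let $\sigma_l$ be the number of saturated main parents of $u_l$ if $u_l$ is a stranger, and $0$ otherwise.

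**Lemma 3.6.** *In the general setting, there are rates that respect the caps of saturated users, have cost at most $(1+O(\epsilon))k$, and have value at least $(1-\epsilon)\,\mathbb E\sum_l(c-\kappa'\sigma_l)w_l$.*

*Proof.* Put $\bar\nu_l=c-(\bar m_l-\sigma_l)\kappa-\sigma_l\kappa'$ for a stranger, and $\bar\nu_l=c$ for a friend-of-friend. Use Lemma 3.5 for every unsaturated $v\notin A$. Add the block scheme with $h_l=0$ in which $\nu_l=\bar\nu_l$ for saturated $u_l$ and $\nu_l=\bar\nu_l-(\eta-\kappa)$ otherwise. These weights are non-negative, since $c-30\kappa>\eta$. Each unsaturated main parent of a stranger adds $\kappa$ to the coefficient of $w_l$, which proves the value bound.

For the caps and the cost, we use

$$\alpha_m(1.415-0.014\bar m)\le1,\qquad\alpha_m(1.371-0.012\bar m)\le1. \tag{4}$$

Both are immediate for $m\ge31$. For smaller $m$, the tangent to (1) at $m=21$ gives $\alpha_m\le0.668+0.0104m$, and both resulting quadratics have maximum below $0.995$.

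For a stranger, the first inequality gives $\alpha_m\bar\nu_l/\rho\le\alpha_m(c-\bar m\kappa')/\rho\le r$. For a friend-of-friend, $c/a\le r$. The caps of saturated users therefore hold.

The terms $\eta(\epsilon/\rho)\mathbb E|C_v|$ add up to $O(\epsilon k)$. Distribute the rest of the cost among the virtual requests. A request to a friend-of-friend pays at most $(c+\kappa)/a<1$. A request to a stranger pays at most

$$\alpha_m\big[(\bar\nu_l+\kappa)/\rho+(\bar m-\sigma_l)\eta j\big],$$

which is linear in $\sigma_l$. At $\sigma_l=\bar m$ it is at most $r+\kappa/\rho<1$. At $\sigma_l=0$ it is at most $1$, by the second inequality in (4). □

We can now prove the main theorem.

**Theorem 3.7.** *Problem 1 has randomized polynomial-time bots with expected benefit at least*

1. *$0.2\cdot\mathrm{OPT}$ on every network;*
2. *$(1-e^{-a}-\epsilon)\,\mathrm{OPT}$ on networks of degree at most $\Delta$, for any fixed $\Delta$ and $\epsilon>0$. Here $1-e^{-a}=0.28696\ldots$*

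*Proof.* Let $g_t$ be the expected benefit after $t$ rounds, without the early halt. At bounded degree, Lemmas 2.4 and 3.4 together with (3) give

$$T(g_t-g_{t-1})\ge(1-O(\epsilon))\,a\,(\mathrm{OPT}-g_{t-1})-\epsilon\,\mathrm{OPT}.$$

Hence $g_T\ge(1-e^{-a}-O(\epsilon))\mathrm{OPT}$. Applying Lemma 2.3 and rescaling $\epsilon$ proves the second part.

In general, write $\sigma_{l,t}$ for the value of $\sigma_l$ in round $t$. The same recursion with Lemma 3.6 and $w_l\le w_l^0$ gives

$$g_T\ge(1-e^{-c}-O(\epsilon))\,\mathrm{OPT}-\frac{\kappa'}T\,\mathbb E\sum_lw_l^0\sum_t\sigma_{l,t}.$$

Condition on the virtual run, which fixes $w_l^0$ and the main parents of $u_l$. In round $t$, an opening offer to one of these parents succeeds with conditional probability at least $(1-\epsilon)\sigma_{l,t}\,r\rho/T$. After that, $u_l$ is no longer a stranger and $\sigma_l$ stays $0$. Consequently,

$$\mathbb E\Big[\sum_t\sigma_{l,t}\ \Big|\ \text{virtual run}\Big]\le\frac T{(1-\epsilon)\,r\rho}.$$

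By (3) and Lemma 2.3, the ratio is at least $1-e^{-0.242}-0.014-O(\epsilon)>0.2009-O(\epsilon)$. A small enough $\epsilon$ proves the first part. □

### 3.1 Optimality & the Necessity of Visible Mutual Friends

We now show that, in the worst case, an efficient bot cannot exploit more than one mutual friend. We use two known results.

- **Maximum coverage** [7, 8]. For each $\epsilon>0$ there is an integer $C$ for which the following is NP-hard. Given $Cq$ sets, each containing a $1/q$ fraction of a universe, distinguish the case that $q$ of them cover the universe from the case that, for all $\beta\ge0$, any $\beta q$ of them cover at most a $1-e^{-\beta}+\epsilon$ fraction.
- **2-to-1 games** [6, 13]. A game is a bipartite multigraph with a 2-to-1 map $[2R]\to[R]$ on each edge. A labeling satisfies an edge if its map sends the left label to the right label. For each $\xi>0$ there is an $R$ for which it is NP-hard to distinguish games in which a $1-\xi$ fraction of the edges can be satisfied from games in which at most a $\xi$ fraction can.

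**Theorem 3.8.** *Assume $NP\not\subseteq BPP$. For every $\epsilon>0$ there is a $\Delta$ such that no polynomial-time bot has ratio $1-e^{-a}+\epsilon$ on reciprocal networks of degree at most $\Delta$, even when $f$ is a coverage function of the friends. With hidden mutual friends, no such bot has ratio $1-e^{-\rho}+\epsilon$.*

*Proof.* It suffices to prove the claims with $O(\epsilon)$ in place of $\epsilon$, where $1/\epsilon$ is an integer. Take $C$ as above, and put

$$\Lambda=\frac{200}{\rho\epsilon},\qquad\theta=\frac{\epsilon^2}{8C\Lambda^2},\qquad Z=\frac{8C}{\epsilon^2\theta},\qquad\xi=\frac{\epsilon\theta}{6CZ}.$$

Reduce one SAT formula to both a set system and a game with $M$ edges. Taking disjoint copies of the set system preserves both of its cases, by the concavity of $1-e^{-\beta}$. We may thus assume that $N=Cq$ and $N'=\epsilon q$ are large multiples of $M$.

*Bounding the degree.* Replace each left vertex $x$ by $\deg(x)N/M$ copies and each right vertex $y$ by $\deg(y)N'/M$ copies. Every left copy independently samples $d$ incident edges, and attaches each to a random copy of its right endpoint. Right copies have expected degree $dC/\epsilon$. Delete parallel edges, and all edges at right copies of degree above $2dC/\epsilon$.

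Take $d\ge\Lambda$ to be a large enough constant, and then $N'$ large enough. With probability at least $0.9$, at most $\xi dN$ edges are deleted and the gap survives as follows. In the YES case, some labeling satisfies $(1-3\xi)dN$ edges. In the NO case, none satisfies more than $2\xi dN$. The latter holds because any fixed labeling of the copies satisfies at most $\xi dN$ edges in expectation, and Hoeffding's inequality allows a union bound over the at most $(2R)^{2N}$ labelings.

*The network.* Identify the $N$ left copies with the $N$ sets. Create a *target* $(x,\ell)$ for each left copy and left label, and a *helper* $(y,\ell')$ for each right copy and right label. If $xy$ is an edge whose map sends $\ell$ to $\ell'$, these two users are friends with probability $\Lambda/d$. The benefit is the fraction of the universe covered by the sets $x$ that have a befriended target. The budget is $k=q+N'\le2q$. The degree is at most $4dC/\epsilon$. Since the maps are 2-to-1, a helper lists at most $4C\Lambda/\epsilon$ targets in expectation.

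*The YES case.* Ask the $N'$ helpers given by the labeling, and then the labeled targets of the $q$ covering sets. At most $6\xi N\le\epsilon q$ left copies have fewer than $d/2$ satisfied edges. For each remaining target, the number of mutual friends has mean at least $\rho\Lambda/2=100/\epsilon$ and variance at most its mean. It is therefore at least $36$ with probability at least $1-\epsilon$. Thus $\mathrm{OPT}\ge1-2\epsilon$.

*The NO case.* Call $x$ *crowded* if one of its targets is a potential neighbor of at least $\theta d$ befriended helpers. We claim that fewer than $\epsilon q$ sets ever become crowded.

Suppose otherwise, and give each crowded $x$ the label of such a target. At least $\epsilon q\theta d$ edges then map their left label to the label of a befriended helper. At most $2q/Z$ right copies have more than $Z$ befriended helpers, and they meet at most $4qdC/(\epsilon Z)=\epsilon q\theta d/2$ edges. Give every other right copy the label of a random one of its befriended helpers, if it has any. This satisfies at least $\epsilon q\theta d/(2Z)>2\xi dN$ edges in expectation, a contradiction.

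Next, the befriended helpers list at most $8qC\Lambda/\epsilon$ targets in expectation. Once a target has been listed, the chance that it is listed again by one of the next $\lfloor\theta d\rfloor$ befriended potential neighbors is at most $\theta\Lambda$. The expected number of uncrowded sets with a target listed twice is therefore at most $8qC\Lambda^2\theta/\epsilon=\epsilon q$.

Any other set can be obtained only through a request with acceptance probability at most $a$. Every policy thus obtains at most $ak+2\epsilon q\le(a+3\epsilon)q$ sets in expectation. By Jensen's inequality, its benefit is at most $1-e^{-a}+O(\epsilon)$. Simulating a bot with a better ratio would distinguish the two cases.

*Hidden mutual friends.* Use the same probabilities in both directions, and evaluate (1) at $m=\sum_{v\in A}p(u,v)$. In the YES case this count has the same mean as before and no larger variance. In the NO case a target of an uncrowded set has $m\le\theta\Lambda\le\epsilon$, so it accepts with probability at most $\rho+\epsilon$. The same argument bounds the benefit by $1-e^{-\rho}+O(\epsilon)$. □

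## 4 CONCLUSION & FUTURE WORK

The approximability of social reconnaissance depends on what the bot can see. With hidden mutual friends, the ratio $0.165$ of [16] cannot be improved in polynomial time unless $NP\subseteq BPP$. With visible mutual friends, a bot that looks ahead obtains $0.2$ on every network, more than the greedy bot can guarantee. At bounded degree the optimal ratio is $1-e^{-a}\approx0.287$.

Three questions remain. For unbounded degree, we have only placed the optimal ratio between $0.2$ and $1-e^{-a}$. Our hardness results use coverage benefits, so the particular friend and friend-of-friend objective of [16] may admit still better ratios. Finally, our running times are polynomial but depend very steeply on $\Delta$ and $1/\epsilon$, and we have not evaluated the bots experimentally. It would be useful to know whether a simpler policy has the same guarantees.
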